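# On the Extremality of the Ternary Symmetric Channel in Information Combining

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least entropy of a sum modulo 3 of two independent symbols with given entropies is studied. Ternary symmetric noise is known to come numerically close to this minimum, and to attain it near the uniform distribution. In this work it is shown that, for capacities strictly between 0 and 1, symmetric noise attains the minimum if and only if one explicit inequality holds. The inequality holds whenever both capacities are at most 1/2. When it fails, every minimizer is asymmetric. The same criterion is proved for any number of summands of equal entropy. As an application, the best constant in the bound $I(W^-)\le\kappa I(W)^2$ is found for all ternary-input channels. This determines the smallest polarization step for $I(W)\le G^*\approx0.113$.

**Index Terms:** polar codes, information combining, non-binary channels

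## I. Introduction

Arıkan's polar codes [1] were carried over to prime alphabets in [2]. Their speed of polarization depends on how small the entropy of a sum of two independent symbols can be when the entropy of each is given. In the binary case, Mrs. Gerber's lemma [3] shows that symmetric channels are extremal, even with side information [4]. Abelian groups of order $2^k$ were settled in [5]. For odd primes, rearrangement inequalities [6] show how the probabilities of a minimizer may be ordered, but do not give their values.

Goldin and Burshtein [7] computed the ternary minimum numerically and used it to bound the scaling of ternary polar codes. They proved that a pair of $q$-ary symmetric channels (QSCs) is a critical point of the problem. For $q=3$ they observed that this pair is very close to optimal, though not always optimal. Recently, Roullet and Rioul [8] proved that it is optimal when both entropies lie in an unspecified neighborhood of their maximum. They also gave numerical evidence of a threshold.

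In this paper we ask for which capacities the QSC approximation of [7] is exact. To a ternary QSC with error probability $p\in(0,2/3)$, assign
$$
L=\ln\frac{2(1-p)}{p},\qquad \Phi=\frac{3L}{e^L-1-L}.
$$
We prove that two such QSCs attain the minimum if and only if $\Phi$ of the combined channel is at least the sum of their values of $\Phi$. For equal channels, this means $p\ge p_c\approx0.158$.

We then pass to arbitrary ternary channels and obtain a sharp product bound. At low capacities, the channel with the smallest polarization step is a QSC followed by erasures.

## II. Preliminaries

### A. General definitions and results

Let $W$ have input alphabet $\mathbb Z_3$ and finitely many outputs. For a uniform input, let $W(y)$ be the probability of the output $y$ and $\mathbf v(y)$ the posterior. With $H$ denoting entropy in base 3,
$$
I(W)=\sum_yW(y)\{1-H[\mathbf v(y)]\}.
$$
Two channels are combined by
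$$
(W_a\boxtimes W_b)(y_1,y_2\mid u)=\tfrac13\sum_{u'}W_a(y_1\mid u+u')W_b(y_2\mid u').
$$
The output $(y_1,y_2)$ has probability $W_a(y_1)W_b(y_2)$. Its posterior is the law of the difference of independent symbols with laws $\mathbf v_a(y_1)$ and $\mathbf v_b(y_2)$. A polarization step produces $W^-=W\boxtimes W$ and a channel $W^+$ with $I(W^+)=2I(W)-I(W^-)$.

For $n\ge2$, define
$$
g(G_1,\dots,G_n)=1-\min H(X_1+\dots+X_n), \tag{1}
$$
where the minimum is over independent $\mathbb Z_3$-valued $X_i$ with $H(X_i)=1-G_i$. Negation preserves entropy, so for $n=2$ this is the function $g$ of [7].

As in [8], we represent a probability vector by its Fourier coefficient $z=\sum_jv_je^{2\pi\mathrm ij/3}$. This number ranges over the triangle $T$ spanned by the cube roots of unity. Adding independent symbols multiplies their coefficients, and negation conjugates them. Write
$$
z=re^{\mathrm i\theta},\qquad 3v_j=1+2r\cos(\theta-2\pi j/3),\qquad D(z)=\sum_jv_j\ln(3v_j).
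$$
Thus $D=(1-H)\ln3$. For $z\ne0$, let $\varphi\in(-\pi,\pi]$ equal $3\theta$ modulo $2\pi$, and put
$$
\eta=2-2\cos\varphi,\qquad x=1/r-1.
$$
The pair $(r,\varphi)$ determines $\mathbf v$ up to a cyclic shift. Lowering $|\varphi|$ at fixed $r$ raises the smallest entry of $\mathbf v$, so it keeps $z$ in $T$.

Let $C(t)=t^2(t+3)$. For $x>0$, $0\le\eta<C(x)$ and $k=0,1$, define
$$
B_k(x,\eta)=\int_x^\infty\frac{t^k\,dt}{C(t)-\eta},\qquad M(x,\eta)=\frac{B_1}{B_0}.
$$
Since $M$ is a weighted mean of $t$ over $[x,\infty)$, it exceeds $x$ and is strictly increasing in $x$.

The next lemma treats entropy as a function of elementary symmetric polynomials, an idea developed in [9].

**Lemma 1.** At a nonzero interior point of $T$ we have $\eta<C(x)$. There $D$ is a smooth function of $(r,\eta)$, with
$$
\partial_rD=B_0(2M+\eta),\qquad \partial_\eta D=\frac r3B_0. \tag{2}
$$

*Proof.* For $0\le s\le r$, the polynomial
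$$
N(s)=\prod_j\bigl(1+2s\cos(\theta-2\pi j/3)\bigr)=(1-s)^2(1+2s)-\eta s^3
$$
is positive. Differentiating the definition of $D$ gives $\partial_r(D/r)=-\ln N(r)/(3r^2)$. Since $D=O(r^2)$,
$$
D=-\frac r3\int_0^r\frac{\ln N(s)}{s^2}\,ds.
$$
Differentiate this formula, and integrate by parts in the radial derivative:
$$
\partial_\eta D=\frac r3\int_0^r\frac{s\,ds}{N},\qquad
\partial_rD=-\frac13\int_0^r\frac{N'\,ds}{sN}=\int_0^r\frac{2(1-s)+\eta s}{N}\,ds.
$$
The substitution $t=1/s-1$ gives $N=s^3(C(t)-\eta)$ and yields (2). ∎

### B. Results about the QSC

The QSC with error probability $p\in(0,2/3)$ has $\varphi=0$ and $r=1-3p/2$. Its value of $D$ is
$$
d(r)=\tfrac13\bigl[(1+2r)\ln(1+2r)+2(1-r)\ln(1-r)\bigr].
$$
By (2) and continuity, $D(z)\ge d(|z|)$ throughout $T$. If $d(r_i)=G_i\ln3$, then QSC noise achieves in (1) the value
$$
g_{QSC}(G_1,\dots,G_n)=d(r_1\cdots r_n)/\ln3.
$$

In these coordinates, $L=\ln\frac{1+2r}{1-r}=\ln(1+3/x)$. Write $F_k(x)=B_k(x,0)$ and $\mu(x)=M(x,0)$. Partial fractions give
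$$
F_0=\frac1{3x}-\frac L9,\qquad F_1=\frac L3,\qquad \mu(x)=\frac{3L}{e^L-1-L}.
$$
We write $\Phi(r)$ for this last quantity as a function of $r$. Call $(r_1,\dots,r_n)\in(0,1)^n$ *stable* if
$$
\Phi(r_1\cdots r_n)\ge\sum_{i=1}^n\Phi(r_i). \tag{3}
$$

The following three lemmas need only one-variable calculus. They are proved in the Appendix.

**Lemma 2.** The function $\rho(x)=x/\mu(x)$ is increasing, and $\gamma(x)=C'(x)F_0(x)$ is decreasing. For all $x>0$,
$$
\gamma(\mu(x))\ge2-2\rho(x).
$$

**Lemma 3.** Stability has the following properties.

1. If $(r_1,r_2)$ is stable and $0<r_i'\le r_i$, then $(r_1',r_2')$ is stable.
2. If $(r,\dots,r)$ is stable and $0<r_i'\le r$, then $(r_1',\dots,r_n')$ is stable.
3. There is $r_c\in(0.762,0.763)$ such that $(r,r)$ is stable exactly when $r\le r_c$.

**Lemma 4.** The function $\mathcal E(r)=rd'(r)/d(r)$ takes each value at most twice on $(0,1)$. The equation $\mathcal E(r)=\mathcal E(r^2)$ has at most one root there. Also,
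$$
r^2\le\frac{3}{4\ln2}\,d(r),\qquad 0\le r\le1.
$$

## III. Analysis and Results

Condition (3) is the second-order test for the QSCs to be locally optimal. To show that it implies global optimality, we must exclude asymmetric solutions far from the QSCs. The main tool is the following comparison.

**Lemma 5.** Suppose that $0<x_1\le x_2$, $0\le\eta_1<C(x_1)$ and
$$
0\le\frac{\eta_2}{\mu(x_2)^2}\le\frac{\eta_1}{\mu(x_1)^2}.
$$
Then
$$
\frac{M(x_2,\eta_2)}{\mu(x_2)}\ge\frac{M(x_1,\eta_1)}{\mu(x_1)}.
$$

*Proof.* Let $w(t)=C(t)/(C(t)-\eta)$. This function is nonincreasing and at least 1. Let $\mathrm E$ denote expectation over $t\in[x,\infty)$ with density $w/(CB_0)$, so that $\mathrm Et=M$. Then
$$
\eta\,\partial_\eta B_k=B_0\,\mathrm E[t^k(w-1)]. \tag{4}
$$
Hence $\eta\,\partial_\eta M=\mathrm E[(t-M)(w-1)]\le0$. So $M$ is nonincreasing in $\eta$, and $M\le\mu(x)$.

It therefore suffices to show that $M/\mu$ is nondecreasing along each curve $\eta=c\mu(x)^2$ with $c>0$. As $x$ grows, such a curve stays in the domain $\eta<C(x)$, because $C/\mu^2=(x+3)\rho^2$ increases.

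At fixed $\eta$ we have $\partial_xB_k=w(x)F_k'(x)$, and so
$$
\partial_x\ln\frac{B_k}{F_k}=\frac{F_k'}{F_k}\cdot\frac{w(x)F_k(x)-B_k}{B_k}. \tag{5}
$$
Since $w'=-w(w-1)C'/C$, integration by parts gives
$$
w(x)F_k(x)-B_k=B_0\,\mathrm E\bigl[C'(t)F_k(t)(w-1)\bigr]. \tag{6}
$$
Here $C'(t)F_0(t)=\gamma(t)$ and $C'(t)F_1(t)=t\gamma(t)/\rho(t)$.

Let $\mathcal D=C(x)F_0(x)\,d/dx$, with the derivative taken along the curve. From $F_k'=-x^k/C$ we get
$$
\mathcal D\ln F_0=-1,\qquad \mathcal D\ln F_1=-\rho(x),\qquad \mathcal D\ln\eta=2-2\rho(x).
$$
Put
$$
\Gamma(t)=\bigl(\gamma(t)-2+2\rho(x)\bigr)\bigl(w(t)-1\bigr).
$$
Equations (4)–(6) give $\mathcal D\ln(B_0/F_0)=-\mathrm E\Gamma$ and
$$
\mathcal D\ln\frac{B_1}{F_1}
=-\frac1M\mathrm E\left[t\left(\frac{\rho(x)}{\rho(t)}\gamma(t)-2+2\rho(x)\right)(w-1)\right]
\ge-\frac1M\mathrm E[t\Gamma],
$$
where we used $\rho(t)\ge\rho(x)$. Subtracting, and recalling that $\mathrm Et=M$,
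$$
\mathcal D\ln\frac M\mu\ge\frac1M\mathrm E\bigl[(M-t)(\Gamma(t)-\Gamma(M))\bigr]. \tag{7}
$$

Both factors of $\Gamma$ are nonincreasing, and the second is nonnegative. The first is nonnegative at $t=M$, by Lemma 2 and $M\le\mu(x)$. Hence $\Gamma(t)\ge\Gamma(M)$ for $t\le M$, and $\Gamma(t)\le\Gamma(M)$ for $t\ge M$. So the right side of (7) is nonnegative. ∎

Fix $0<G_i<1$. Following [7], we relax the constraints in (1) to inequalities:
$$
\max\{D(z_1\cdots z_n):z_i\in T,\ D(z_i)\le G_i\ln3\}. \tag{8}
$$
The maximum is attained and is positive, so a maximizer has $0<|z_i|<1$. For a nonzero interior point, define
$$
\tau(z)=\frac{\sin\varphi}{M(x,\eta)+1-\cos\varphi}.
$$

**Lemma 6.** Let $(z_1,\dots,z_n)$ maximize (8), and let $z=z_1\cdots z_n$.

1. The points $z_i$ and $z$ are interior, and all constraints hold with equality. Hence (1) and (8) have the same optimizers.
2. The angles satisfy $\sum_i|\varphi_i|\le\pi$, and $\tau(z_i)=\tau(z)$ for all $i$.
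3. The $\varphi_i$ are all zero, all in $(0,\pi)$, or all in $(-\pi,0)$.

*Proof.* 1) A sum of two independent nonconstant ternary symbols takes all three values. So $z$ is interior.

Suppose that $z_1$ lies on an edge of $T$. It is not a vertex. Near $z_1$, the objective $\Theta(\zeta)=D(\zeta z_2\cdots z_n)$ is smooth and has a positive definite Hessian. The restriction of $D$ to the edge is also smooth there.

Move a small distance along the edge to a point $\zeta$. If $\Theta$ has a nonzero derivative along the edge, take the direction in which it increases. Otherwise, take a direction in which the derivative of $D$ is nonpositive. In both cases,
$$
\Delta:=\Theta(\zeta)-\Theta(z_1)>0,\qquad D(\zeta)-D(z_1)\le O(\Delta).
$$
Now replace $\zeta$ by $(1-c\Delta)\zeta$, with $c>0$ small and fixed. This lowers $\Theta$ by at most $\Delta/2$. The zero probability becomes $c\Delta/3$, so $D$ falls by $(c\Delta/3)\ln(1/\Delta)-O(\Delta)$. For small $\Delta$, the new point is feasible and better, a contradiction.

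Thus every $z_i$ is interior. A slack constraint would allow us to increase $|z_i|$, which increases the objective by (2).

2) If $\sum_j|\varphi_j|>\pi$, replace each $\varphi_i$ by $\pi|\varphi_i|/\sum_j|\varphi_j|$. The product now has angle $\pi$, so by (2) the objective has not decreased. But some constraint has become slack, contrary to part 1.

By (2), the $i$th constraint makes $\ln|z_i|$ a smooth function of $\varphi_i$, with slope $-\tau(z_i)/3$. The derivative of the objective along this curve is a positive multiple of $\tau(z)-\tau(z_i)$. It must vanish.

3) By part 2, all $\sin\varphi_i$ have the same sign or all vanish. The only case left to exclude is that one angle, say $\varphi_1$, is $\pi$ and the others are zero.

In that case $z_1$ and $z$ share the same $\eta$, and continue to do so when $z_1$ alone is varied. Let $x_1<x$ be their radial coordinates. Decrease $\eta$ from 4 while keeping $D(z_1)$ fixed. By (2), the objective changes at a rate that is a positive multiple of
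$$
\frac1{2M(x_1,4)+4}-\frac1{2M(x,4)+4}>0.
$$
This contradicts maximality. ∎

**Lemma 7.** If $(z_1,\dots,z_n)$ maximizes (8) and $(|z_1|,\dots,|z_n|)$ is stable, then every $\varphi_i$ is zero.

*Proof.* Suppose not. After conjugating all $z_i$ if necessary, Lemma 6 gives $\varphi_i>0$, $\varphi=\sum_i\varphi_i\le\pi$, and a common value $\tau>0$. Let $x,\eta,M,\mu$ refer to the product, and use the subscript $i$ for the same quantities at $z_i$. Then
$$
M=m(\varphi),\qquad M_i=m(\varphi_i),\qquad\text{where}\quad m(\alpha)=\frac{\sin\alpha}{\tau}+\cos\alpha-1.
$$
The sinusoid $m+1$ is positive at $0$ and at $\varphi\le\pi$, hence between them. Since $m''=-(m+1)$, the function $m$ is strictly concave on $[0,\varphi]$. Together with $m(0)=0$, this gives
$$
\frac M\varphi<\frac{M_i}{\varphi_i}\qquad\text{for all }i. \tag{9}
$$

Choose $i$ to maximize $\varphi_i/\mu_i$. By stability,
$$
\frac\varphi\mu\le\frac{\sum_j\varphi_j}{\sum_j\mu_j}\le\frac{\varphi_i}{\mu_i}. \tag{10}
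$$
Multiplying (9) and (10) yields $M/\mu<M_i/\mu_i$.

On the other hand, $\sqrt\eta/\varphi=2\sin(\varphi/2)/\varphi$ decreases on $(0,\pi]$. So (10) implies $\eta/\mu^2\le\eta_i/\mu_i^2$. Since $x\ge x_i$, Lemma 5 gives $M/\mu\ge M_i/\mu_i$, a contradiction. ∎

We can now answer the question.

**Proposition 1.** Let $0<G_i<1$, and assume either that $n=2$ or that $G_1=\dots=G_n$. Define $r_i$ by $d(r_i)=G_i\ln3$. Then
$$
g(G_1,\dots,G_n)=g_{QSC}(G_1,\dots,G_n)
\quad\Longleftrightarrow\quad
\Phi(r_1\cdots r_n)\ge\sum_i\Phi(r_i).
$$
When the inequality holds, the minimizers in (1) are exactly the QSC vectors, up to cyclic shifts. When it fails, the vectors of any minimizer can be cyclically shifted so that all satisfy $v_0>v_1>v_2>0$, or all satisfy $v_0>v_2>v_1>0$.

*Proof.* Assume (3), and let $(z_i)$ maximize (8). Since $d(|z_i|)\le D(z_i)$, we have $|z_i|\le r_i$. By Lemma 3 the moduli are stable, and by Lemma 7 every $\varphi_i$ vanishes. The constraints hold with equality, so $|z_i|=r_i$.

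Now assume that (3) fails. Put $r=\prod_ir_i$ and $S=\sum_i\Phi(r_i)$, so that $S>\Phi(r)$. For small $\epsilon>0$, take $\varphi_i=\epsilon\Phi(r_i)$, and choose $|z_i|$ so that $D(z_i)=d(r_i)$. By (2),
$$
\ln\frac{|z_i|}{r_i}=-\frac{\epsilon^2\Phi(r_i)}6+O(\epsilon^4).
$$
The product has $\eta=\epsilon^2S^2+O(\epsilon^4)$. Applying (2) again,
$$
D(z_1\cdots z_n)-d(r)=\frac{rd'(r)S}{6}\left(\frac S{\Phi(r)}-1\right)\epsilon^2+O(\epsilon^4)>0.
$$
Thus $g>g_{QSC}$, and the angles of a maximizer cannot all vanish. By Lemma 6, they all lie in $(0,\pi)$ or all lie in $(-\pi,0)$. These are the two stated orderings. ∎

For $n=2$, the criterion gives a single threshold in each variable. As $r\to0$ we have $\Phi(r)\sim2/r$, and as $r\to1$ we have $\Phi(r)/(1-r)\to\infty$. So for fixed $r_2$, condition (3) holds for small $r_1$ and fails for $r_1$ near 1. By Lemma 3, for each $G_2\in(0,1)$ the QSC pair is optimal precisely for $G_1$ up to a threshold strictly between 0 and 1.

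On the diagonal, the threshold is
$$
G_c=\frac{d(r_c)}{\ln3}\approx0.502,\qquad p_c=\tfrac23(1-r_c)\approx0.158.
$$
Since $d(0.762)/\ln3>0.501$, we have $g=g_{QSC}$ on the whole square $(0,1/2]^2$. The curves $G-g(G,G)$ and $G-g_{QSC}(G,G)$, which are compared numerically in [7], coincide for $G\le G_c$ and differ at every $G\in(G_c,1)$.

We next allow arbitrary channels, whose outputs may have very different reliabilities.

**Proposition 2.** The equation $\mathcal E(r)=\mathcal E(r^2)$ has a unique root $r^*\approx0.365$ in $(0,1)$. Put
$$
\kappa=\frac{d((r^*)^2)}{d(r^*)^2}\ln3\approx1.225,\qquad G^*=\frac{d(r^*)}{\ln3}\approx0.113.
$$
All ternary-input channels satisfy
$$
I(W_a\boxtimes W_b)\le\kappa\,I(W_a)I(W_b). \tag{11}
$$
If both capacities are positive, equality holds exactly when every posterior of both channels is either uniform or a cyclic shift of the QSC vector with parameter $r^*$. In particular, for $0\le G\le G^*$,
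$$
\min_{W:\,I(W)=G}\bigl[I(W)-I(W^-)\bigr]=G-\kappa G^2.
$$

*Proof.* Let $K$ be the supremum of $D(z_1z_2)/(D(z_1)D(z_2))$ over nonzero $z_1,z_2\in T$. Taking $z_1=z_2=1/2$ gives
$$
K\ge\frac{9\ln(9/8)}{2\ln^22}>1.1.
$$
We have $D(z)=|z|^2(1+O(|z|))$. Hence, as $z_2\to0$, the ratio equals $(1+o(1))|z_1|^2/D(z_1)$, uniformly in $z_1$. By Lemma 4, $|z_1|^2/D(z_1)\le3/(4\ln2)<1.09$. The same holds with the indices exchanged, so the supremum is attained.

Let $(z_1,z_2)$ attain it. Neither point is a vertex, since the ratio would then be $1/\ln3$. The pair maximizes (8) for its own entropies, so both points are interior by Lemma 6.

Let $\mathbf v,\mathbf v',\mathbf u$ be the vectors of $z_1,z_2,z_1z_2$. The vector $\mathbf v$ minimizes $KD(z_1)D(z_2)-D(z_1z_2)$, and the minimum is zero. Stationarity gives a constant $c$ such that
$$
KD(z_2)\ln(3v_j)=\sum_kv_k'\ln(3u_{j+k})+c\qquad\text{for all }j.
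$$
Averaging with the weights $v_j$ shows that $c=0$. By Gibbs' inequality, the sum on the right is at most $D(z_2)$. Therefore $v_j\le e^{1/K}/3<0.83$, and
$$
|z_1|^2=\frac{3\sum_jv_j^2-1}2\le\frac{3(0.83^2+0.17^2)-1}2<0.76^2.
$$
The same bound holds for $z_2$. By Lemma 3 the moduli are stable, so by Lemma 7 both vectors are shifts of QSC vectors.

Their parameters $r_1,r_2\in(0,1)$ maximize $d(r_1r_2)/(d(r_1)d(r_2))$. Consequently,
$$
\mathcal E(r_1)=\mathcal E(r_2)=\mathcal E(r_1r_2).
$$
Since $r_1r_2$ is smaller than both factors, Lemma 4 forces $r_1=r_2$. This common value is the unique root $r^*$, and $\kappa=K\ln3$.

Now average $D(z_a\bar z_b)\le KD(z_a)D(z_b)$ over the independent outputs of $W_a$ and $W_b$. This gives (11) and its equality condition. Finally, for $G\le G^*$, take the QSC with parameter $r^*$ and erase its output with probability $1-G/G^*$. This channel has capacity $G$ and attains equality. ∎

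## IV. Future Research

We determined exactly when two ternary symmetric noises minimize the entropy of their sum. Beyond the threshold, Lemma 6 gives equations for the minimizers, but we have not proved uniqueness or found a closed form. The converse part of Proposition 1 holds for any $n$. The direct part remains open for three or more unequal entropies.

The smallest polarization step for $I(W)>G^*$ is also open. For an additive noise channel with coefficient $z$, the channel $W^-$ has coefficient $|z|^2$. So among additive noise channels, the QSC has the smallest step at every capacity. We conjecture that for $I(W)\ge G^*$ it has the smallest step among all ternary channels.

Larger primes $q$ behave differently. The vector $v_j=(1+2\epsilon\cos(2\pi j/q))/q$ has divergence $\sim\epsilon^2$ nats from uniform, while a QSC with Fourier coefficient $r$ has divergence $\sim(q-1)r^2/2$. Both parameters multiply under convolution. Hence $\liminf g/g_{QSC}\ge(q-1)/2$ as $G_1,G_2\to0$. It would be interesting to identify the extremal noise for $q\ge5$.

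## Appendix: Supplementary Material

### A. Proof of Lemma 2

We have
$$
\rho=\frac1L-\frac1{e^L-1},\qquad \frac{d\rho}{dL}=-\frac1{L^2}+\frac1{4\sinh^2(L/2)}<0.
$$
Since $L$ decreases with $x$, the function $\rho$ increases with $x$.

Next, $\gamma'=-C''\,\Xi$, where
$$
\Xi=\frac{C'}{CC''}-F_0=\frac L9-\frac1{4(x+1)}-\frac1{12(x+3)}.
$$
This function vanishes at infinity, and $\Xi'=-1/[x(x+1)^2(x+3)^2]$. Hence $\Xi>0$, and $\gamma$ decreases to its limit $3/2$. This proves the final inequality of the lemma when $\rho\ge1/4$.

Suppose that $\rho<1/4$. The quantities $\rho$, $\mu$ and $L/(e^L-1)$ all decrease with $L$. At $L=3.5$ they satisfy $\rho>0.25$, $\mu<0.4$ and $L/(e^L-1)<0.11$. Therefore
$$
L>3.5,\qquad\mu<0.4,\qquad\rho\ge0.89/L.
$$
Also, $\ln(1+3/\mu)=\ln((e^L-1)/L)\le L-1.25$. Thus
$$
2-\gamma(\mu)=\mu\left[\frac{\mu+2}3\ln\left(1+\frac3\mu\right)-1\right]
\le0.8\mu(L-2)=\frac{2.4(L-2)}{\rho(e^L-1)}.
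$$
This is at most $2\rho$ provided that
$$
1.2L^2(L-2)e^{-L}\le0.89^2(1-e^{-L}).
$$
The left side is largest at $L=4$, where it is below $0.71$. The right side exceeds $0.76$ for $L\ge3.5$. ∎

### B. Proof of Lemma 3

Let $f(s)=\Phi(e^{-s})$, extended continuously by $f(0)=0$. We first show that $f'$ strictly decreases and then strictly increases.

With $\Lambda=e^L$ we have $e^{-s}=(\Lambda-1)/(\Lambda+2)$, and
$$
f'(s)=\frac{(\Lambda-1)(\Lambda+2)(L\Lambda-\Lambda+1)}{\Lambda(\Lambda-1-L)^2}.
$$
Multiplying $d(\ln f')/dL$ by the positive quantity $(\Lambda-1)(\Lambda+2)(L\Lambda-\Lambda+1)(\Lambda-1-L)$ gives
$$
P(L)=\Lambda^4-9\Lambda^2+14\Lambda-6+(4\Lambda^2-2\Lambda-2)L-(2\Lambda^3+\Lambda^2)L^2.
$$
Its Taylor series is $\sum_{k\ge4}c_kL^k/k!$, where
$$
c_k=4^k+(2k-9)2^k+14-2k-k(k-1)(2\cdot3^{k-2}+2^{k-2}).
$$
For $k=4,\dots,11$, the coefficients are
$$
-18,\ -180,\ -1050,\ -4732,\ -17906,\ -57396,\ -144186,\ -165660.
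$$
For $k\ge12$ they are positive. Indeed, $(2k-9)2^k+14-2k>0$, while $4^{-k}k(k-1)(2\cdot3^{k-2}+2^{k-2})$ is below $0.94$ at $k=12$ and decreases thereafter. Thus $P(L)/L^{11}$ is strictly increasing and changes sign once. This proves the claim about $f'$.

1) Fix $s_2>0$ and set $h(s)=f(s+s_2)-f(s)-f(s_2)$, so that $h(0)=0$. By the shape of $f'$, once $h'(s)=f'(s+s_2)-f'(s)$ is nonnegative, it is positive at all larger $s$. If $h(s_1)\ge0$ with $s_1>0$, then $h'\ge0$ somewhere in $(0,s_1)$. So $h$ increases beyond $s_1$. Apply this to one coordinate at a time.

2) The function $a(s)=f(s)/s$ is the running mean of $f'$ and tends to infinity as $s\to\infty$. So it also strictly decreases and then strictly increases.

Let $s_0=-\ln r$, $s_i=-\ln r_i'\ge s_0$ and $\sigma=\sum_{i=1}^ns_i$. Stability says that $a(ns_0)\ge a(s_0)$. Hence $ns_0$ is on the increasing branch, and $a(\sigma)\ge a(s_0)$. Since $s_0\le s_i\le\sigma$, we obtain $a(s_i)\le a(\sigma)$. Multiplying by $s_i$ and summing gives $\sum_if(s_i)\le f(\sigma)$.

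3) By part 1 and continuity, the stable values of $r$ form an interval that starts at 0 and is closed in $(0,1)$. Direct evaluation gives $\Phi(r^2)-2\Phi(r)>7\cdot10^{-4}$ at $r=0.762$, and $\Phi(r^2)-2\Phi(r)<-6\cdot10^{-4}$ at $r=0.763$. ∎

### C. Proof of Lemma 4

For a constant $c$, let $J=rd'-cd$. Then $J(0)=J'(0)=0$. Since $d''=2/(1+r-2r^2)$,
$$
J''=\frac{2\bigl[(2-c)(1+r-2r^2)-r(1-4r)\bigr]}{(1+r-2r^2)^2}.
$$
The numerator is a nonzero polynomial of degree at most two. By Rolle's theorem, $J$ has at most two zeros in $(0,1)$. This is the first claim.

We have $\mathcal E(r)\to\infty$ as $r\to1$. So $\mathcal E$ has no interior local maximum, since values just below it would be taken three times. Hence, for some $r_0\in[0,1)$, it strictly decreases before $r_0$ and strictly increases after $r_0$. A root of $\mathcal E(r)=\mathcal E(r^2)$ must satisfy $r^2<r_0<r$. On this range $\mathcal E(r)-\mathcal E(r^2)$ is strictly increasing, so there is at most one root.

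The last claim is a case of the refined Pinsker inequality of [10]. It also follows directly. For $c=2$, the function $J''$ has one zero in $(0,1)$, so $J$ has at most one. That zero is $r=1/2$, which is therefore the only critical point of $r^2/d(r)$. The value there is $3/(4\ln2)$, and it exceeds the endpoint limits $1$ and $1/\ln3$. ∎
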